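# Greening File Distribution on Arbitrary Overlays: Near-Optimal Energy for Every Host at Equal Link Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server must deliver a file of $\beta$ blocks to $n$ clients, and each host pays for the slots in which it is active. For equal upload and download capacities, the minimum energy is known when all hosts can reach each other directly. We determine it up to a factor $1+13/\sqrt\beta$ on every directed overlay graph, for arbitrary host powers. We assume that a host can send one block and receive one block per slot, that switching on and off is free, and that there is no deadline.

The guarantee holds host by host. A linear program bounds the active times from below, even under network coding. We turn each of its solutions, in polynomial time, into an uncoded scheme in which no host exceeds its bound by more than $7\sqrt\beta+6$ slots. This excess is independent of the size, depth and degrees of the overlay. We also prove that an excess of order $\beta^{1/7}$ can be unavoidable for uncoded schemes, and that independence of $n$ fails when links have different speeds.

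## I. Introduction

A host that is switched on to download a block can upload another one at no extra cost. Verma, Rizzo, Fernández Anta, Cuevas and Azcorra [1] built a model of energy-efficient file distribution on this observation. For equal upload and download capacities they found the exact optimum. If $\beta\ge n$, every host is active for just $\beta$ slots. For identical hosts, this is about half the energy of serving the clients one by one.

Their schemes need a fully connected network, whereas peers usually communicate with a few overlay neighbours. In a general overlay, blocks travel along trees that branch. A host then has too much to send in some trees and nothing to send in others. To save energy, its extra uploads in one tree must coincide with its downloads in another. But the host may be near the server in the first tree and $n$ hops away in the second. Ordinary pipelining therefore wastes a number of active slots that grows with the depth, and guarantees good results only when $\beta$ is much larger than the depth.

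We show that, at equal link speeds, depth costs no energy. The main tool is a decomposition of any family of trees rooted at the server into trails. A trail may change tree at any host, yet each block reaches a host before it is due to leave it. Each trail can then be run like a chain of relays.

The contributions are the following. The first three assume equal capacities, free switching and no deadline.

- We characterize the achievable vectors of active times on every directed overlay, to within $7\sqrt\beta+6$ slots per host (Theorems 1 and 3).
- We obtain a polynomial-time $(1+13/\sqrt\beta)$-approximation of the minimum energy for arbitrary powers (Corollary 1). Thus $O(1/\varepsilon^2)$ blocks suffice to come within $1+\varepsilon$ of the best coded scheme, however large the network.
- We show that the additive term must be polynomial in $\beta$. On some directed overlays with unequal powers, uncoded schemes exceed the linear program by $\Omega(\beta^{1/7})$ slots per host, on a power-weighted average (Theorem 4).
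- We extend the approximation to switching costs, with error $O(\beta^{-1/3})$ when a switch costs a bounded number of slots (Corollary 3). For unequal link speeds and interruptible transfers, a similar program gives the limiting energy per block, but $\Omega(n)$ blocks may be needed to approach it (Theorem 5).

Section II sets up the model and Section III states the main results. Section IV applies them to three scenarios. Section V discusses earlier work and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model, Problem Definition and Assumptions

### A. System Model and Assumptions

The *overlay* is a directed graph $G=(V,A)$. Its vertices, the *hosts*, are a server $S$ and $n\ge1$ clients, all reachable from $S$. An undirected link is a pair of opposite arcs. The arcs entering and leaving a set $X$ are denoted $\delta^-(X)$ and $\delta^+(X)$. For a vector $x$ on the arcs, $x(F)=\sum_{e\in F}x_e$.

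Initially $S$ alone has the $\beta$ blocks. Time is slotted, and a *transfer* moves one block along one arc in one slot. In each slot a host sends at most one block and receives at most one block. A client can send only blocks that it received in earlier slots.

A host is *active* in a slot if it sends or receives in it. Host $v$ pays a rational amount $\Delta_v\ge0$ per active slot and nothing otherwise. For complete $G$, this is the equal-capacity model of [1].

### B. Problem and its Complexity

A *scheme* $z$ is a schedule of transfers after which every client has the file. Schemes are computed centrally, with knowledge of $G$. Let $a_v(z)$ be the number of active slots of $v$.

**Definition 1.** The *energy* of $z$ is $E(z)=\sum_v\Delta_v a_v(z)$. Its minimum over all schemes is $E^*(\beta)$.

For comparison we also consider *coded schemes*. Their pattern of transfers is fixed in advance, but a transfer may carry any block-sized function of what the sender knows. Every client must be able to decode the file. Schemes are uncoded unless stated otherwise.

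Deciding whether prescribed budgets on the active times can be met exactly is NP-hard. For $\beta=1$, a budget of 1 at the server and 2 at each client asks for a Hamiltonian path starting at $S$.

### C. Loads

Let
$$Q=\{x\in[0,1]^A:\ x(\delta^-(X))\ge1\text{ for every nonempty set }X\text{ of clients}\}.$$
One may read $x_e$ as the fraction of the file that crosses $e$.

**Definition 2.** The *load* of $v$ under $x\in Q$ is $\ell_v(x)=\max\{1,\,x(\delta^+(v))\}$. We put
$$\Lambda=\min_{x\in Q}\sum_v\Delta_v\,\ell_v(x).\tag{1}$$

This is a linear program. Its constraints can be separated by minimum-cut computations, so it is solvable in polynomial time. Note that $\Lambda\ge\sum_v\Delta_v$.

A *tree* will always mean a spanning tree of $G$ directed away from $S$. In a family $T_1,\dots,T_m$ of trees, arcs of different trees are regarded as distinct, even if they join the same hosts. We write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the total degrees of $v$ in the family. If $u\ne S$, the *parent* of an arc $(u,v)$ of $T_j$ is the arc of $T_j$ that enters $u$.

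## III. Theoretical Analysis

### A. Lower Bound

**Theorem 1.** *For every scheme $z$, coded or not, there is $x\in Q$ such that $a_v(z)\ge\beta\,\ell_v(x)$ for all hosts $v$. In particular, $E(z)\ge\beta\Lambda$.*

This is the usual cut-set argument; see Appendix A. The bound supposes that every host overlaps its uploads and downloads perfectly. We now show that all hosts can nearly do so in the same scheme.

### B. Quasi-Optimal Distribution Schemes

*1) Rounds.* A *round* is a collection of transfers whose senders already have the blocks concerned. It may involve a host many times. Resolving these conflicts takes time, but wastes no energy.

**Lemma 1.** *A round in which each host $v$ receives $i_v$ blocks and sends $o_v$ blocks can be executed so that every $v$ is active in at most $\max\{i_v,o_v\}$ slots.*

*2) Trails.* A *trail* is a directed walk that repeats no arc of the family. It may repeat hosts, and it may mix arcs of different trees. The next lemma is the key step. We write $t^+=\max\{t,0\}$.

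**Lemma 2.** *The arcs of any family of trees can be partitioned into a sequence of trails $W_1,\dots,W_p$ such that:*

1. *in the concatenation $W_1W_2\cdots W_p$, every arc that has a parent comes after it;*
2. *exactly $(\mathrm{out}(v)-\mathrm{in}(v))^+$ trails start at $v$, and exactly $(\mathrm{in}(v)-\mathrm{out}(v))^+$ trails end at $v$.*

Property 2 alone is the classical Euler decomposition. The difficulty is property 1, since a trail grown forwards can reach a host that has nothing to send yet. Algorithm 1 instead grows the trails backwards, by deleting leaves. Here $\mathrm{ex}(v)$ is the in-degree minus the out-degree of $v$ among the arcs not yet deleted.

```
Algorithm 1: Trail decomposition
1: while some arc remains do
2:     choose a host v with ex(v) > 0
3:     while ex(v) > 0 do
4:         choose a remaining arc (u,v) such that no remaining
           arc of the same tree leaves v
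5:         delete (u,v) and set v := u
6:     the arcs just deleted, in reverse order, form one trail
7: output the trails in reverse order of discovery
```

Now assign $R$ blocks to each tree. Algorithm 2 pipelines them along the trails.

```
Algorithm 2: Distribution along trails
1: for each trail e_1, ..., e_L, in the order of Lemma 2, do
2:     for t = 1 : L+R-1 do
3:         begin round (executed by Lemma 1)
4:         each e_i with 1 <= t-i+1 <= R carries
           block number t-i+1 of its own tree
5:         end round
```

**Theorem 2.** *For any family of trees with $R\ge1$ blocks each, Algorithm 2 is a valid scheme, and every host satisfies*
$$a_v\le R\max\{\mathrm{in}(v),\mathrm{out}(v)\}+\min\{\mathrm{in}(v),\mathrm{out}(v)\}.$$

As a toy example, let $T_1=\{Sa,ab,ac\}$ and $T_2=\{Sb,ba,bc\}$. Serving one tree after the other keeps $a$ and $b$ active for at least $3R$ slots each. Algorithm 1 can return the trails
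$$S\xrightarrow{1}a\xrightarrow{1}c,\qquad S\xrightarrow{2}b\xrightarrow{2}a\xrightarrow{1}b\xrightarrow{2}c,$$
where the labels name the trees. Then $2R+2$ slots suffice for each of them.

Lemmas 1 and 2 and Theorem 2 are proved in Appendix B.

*3) Choosing the trees.* The last term in Theorem 2 is at most the number of trees, so we want few trees with nearly the right degrees. Known results on degree-bounded network design supply them.

**Lemma 3.** *For every $x\in Q$ and integer $m\ge1$, there is a family of $m$ trees with $\mathrm{out}(v)\le m\,x(\delta^+(v))+5$ for all $v$.*

Taking about $\sqrt\beta$ trees gives the main result.

**Theorem 3.** *In the model of Section II, for every overlay, every $x\in Q$ and every $\beta\ge1$, there is a scheme $z$ with*
$$a_v(z)\le\beta\,\ell_v(x)+7\sqrt\beta+6\qquad\text{for all hosts }v.$$
*For rational $x$, it can be computed in time polynomial in $\beta$ and the size of $(G,x)$.*

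The proofs of Lemma 3 and Theorem 3 are in Appendix C.

**Corollary 1.** *In the model of Section II, the following can be done in time polynomial in $\beta$ and the input size.*

1. *Compute a scheme $z$ with*
$$\beta\Lambda\le E^*(\beta)\le E(z)\le\beta\Lambda+(7\sqrt\beta+6)\sum_v\Delta_v\le\Big(1+\frac{13}{\sqrt\beta}\Big)\beta\Lambda .$$
2. *Given budgets $B_v$ that some scheme, coded or not, meets, compute an uncoded scheme with $a_v\le B_v+7\sqrt\beta+6$ for all $v$.*

*Proof.* For the first claim, use Theorem 1 and apply Theorem 3 to an optimum of (1). For the second, Theorem 1 shows that some $x\in Q$ has $\beta\ell_v(x)\le B_v$ for all $v$. Find one by linear programming and apply Theorem 3. ∎

These schemes make $n\beta$ transfers. Once empty slots are removed they last at most $n\beta$ slots, the duration of the serial scheme in [1]. We do not try to shorten them.

### C. Size of the Additive Term

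On a complete overlay, the formula of [1] shows that $E^*(\beta)-\beta\Lambda\le\sum_v\Delta_v$. One might hope to replace $7\sqrt\beta+6$ by a constant or a logarithm in general. This is impossible.

**Theorem 4.** *For infinitely many $\beta$ there are a directed overlay and positive costs $\Delta_v$, both depending on $\beta$, such that*
$$E^*(\beta)\ge\beta\Lambda+\frac{\beta^{1/7}}{900}\sum_v\Delta_v .$$

The overlay contains many long paths. A cheap scheme must feed each path in small amounts from many places, and it can keep only $O(\beta)$ blocks in transit. The paths must therefore be refilled many times. The proof is in Appendix D.

## IV. Performance Evaluation

We evaluate the schemes analytically in three scenarios.

### A. Sparse Overlays

**Corollary 2.** *If the overlay is an undirected $d$-regular, $d$-edge-connected graph, then $\Lambda=\sum_v\Delta_v$. If moreover $d$ divides $\beta$, some scheme keeps every host active for at most $\beta+d$ slots.*

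*Proof.* The vector $x_e=1/d$ lies in $Q$ and has all loads equal to 1. By Edmonds' theorem (Appendix C), $G$ has $d$ arc-disjoint trees. They satisfy $\mathrm{in}(v),\mathrm{out}(v)\le d$. Apply Theorem 2 with $R=\beta/d$. ∎

Every host needs at least $\beta$ slots on any overlay. So when $3$ divides $\beta$, any 3-edge-connected cubic overlay is within three slots per host of a fully connected network. No Hamiltonian path is required.

### B. ON/OFF Energy Costs

**Corollary 3.** *Suppose that, in addition, switching host $v$ on and off costs at most $\alpha\Delta_v$ each time. Then a scheme of total energy $(1+O((1+\alpha)\beta^{-1/3}))\,\beta\Lambda$ can be computed in polynomial time. The implied constant is absolute.*

*Proof.* Group the blocks into $\beta'=\lceil\beta/g\rceil$ packs of at most $g=\lceil\beta^{1/3}\rceil$ blocks. Apply Theorem 3 to the packs with an optimal $x$, and expand each slot into $g$ consecutive slots.

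Host $v$ is active in at most $\beta'\ell_v+13\sqrt{\beta'}=O(\beta^{2/3}\ell_v)$ expanded slots, and it switches on at most once for each. Its active time is at most $g(\beta'\ell_v+13\sqrt{\beta'})=\beta\ell_v+O(\beta^{2/3}\ell_v)$. ∎

### C. Heterogeneous Network Conditions

Suppose now that a transfer along $e$ takes an integer number $t_e\ge1$ of slots, not necessarily consecutive. In each slot a host works on at most one incoming and one outgoing transfer. Switching is free. Define $\Lambda'$ as in (1), with the loads
$$\ell'_v(x)=\max\Big\{\sum_{e\in\delta^-(v)}t_ex_e,\ \sum_{e\in\delta^+(v)}t_ex_e\Big\}.$$

**Theorem 5.** *In this model:*

1. *For every fixed instance, $E^*(\beta)\ge\beta\Lambda'$ and $E^*(\beta)/\beta\to\Lambda'$ as $\beta\to\infty$.*
2. *Let $n\ge3$ be odd and let all $\Delta_v=1$. On the undirected ring of $n+1$ hosts whose links take alternately $1$ and $t\ge2$ slots,*
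$$\frac{E^*(\beta)}{\beta\Lambda'}\ge\frac{2t}{t+1}\cdot\frac{n-1-2\beta}{n+1}.$$

On this ring the limit cannot be approached with $o(n)$ blocks. Hence the independence of $n$ in Theorem 3 does not extend to unequal link speeds. The proof is in Appendix E.

## V. Related Work

**Energy efficiency in file distribution:** The model and its solution for complete overlays with equal capacities are due to Verma et al. [1], who developed it further in [2]. The work in [1] also treats download capacities larger than upload capacities, which we do not. Sucevic, Andrew and Nguyen [3] minimize the total on-time of peers, with optimal strategies for up to three peers and heuristics beyond. We know of no earlier near-optimal guarantee for this objective on general overlays.

**Throughput and completion time:** The closest work in method is that of Beaumont, Legrand, Marchal and Robert [4]. They obtain the optimal steady-state broadcast rate of one-port networks from a linear program, a tree packing and a bipartite edge colouring. We borrow that framework, and Theorem 5(1) is an adaptation of it to energy. Its periodic schedules have a start-up loss that depends on the network, and Lemma 2 is what removes this loss.

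Letting a host branch in one tree and be a leaf in another is familiar from two-tree broadcasting [5]. Padding a bipartite graph with dummy edges, as in Lemma 1, is a standard scheduling device. Lemma 3 follows directly from [6] and [7].

For completion time in undirected networks with unit edge capacities, Emdin, Guerraoui and Paramonov [8] show that the worst-case gain of network coding lies between $3/2$ and $O(\log n)$. For energy in our model, the gain is at most $1+13/\sqrt\beta$.

**Awake time in radio networks:** Chang et al. [9] study the number of awake rounds needed to broadcast one message. Chang and Guan [10] perform aggregation with awake time within a polylogarithmic factor of the best possible on each graph. These algorithms are distributed and must handle collisions. Our setting is centralized and has many blocks, and the question is the leading constant.

## VI. Conclusions

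With equal capacities, free switching and no deadline, one linear program describes the active time of every host on every overlay, up to $O(\sqrt\beta)$ slots. The number of blocks needed for near-optimal energy does not grow with the network.

We have not determined the exact order of the additive term. Its worst-case exponent lies between $1/7$ and $1/2$, and our lower bound uses directed arcs and unequal powers. General overlays with parallel downloads or with a deadline are also left open.

## Appendix

### A. Proof of Theorem 1

Let $N_e$ be the number of transfers along $e$, and let $X$ be a nonempty set of clients. Everything the hosts of $X$ know is a function of the packets that enter $X$. These packets determine the file, and each has the size of one block. So there are at least $\beta$ of them.

It follows that $x_e=\min\{1,N_e/\beta\}$ defines a point of $Q$. A host sends at most once per slot, so $a_v\ge\beta\,x(\delta^+(v))$. Taking $X=\{v\}$ gives $a_v\ge\beta$ for a client, and taking $X$ to be all clients gives $a_S\ge\beta$. ∎

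### B. Proofs of Lemmas 1 and 2 and Theorem 2

*Proof of Lemma 1.* Put $\mu_v=\max\{i_v,o_v\}$ and $D=\max_v\mu_v$. Form a bipartite multigraph with vertices $v^+$ and $v^-$ for each host. It has an edge $u^+v^-$ for each transfer from $u$ to $v$, and $D-\mu_v$ dummy edges $v^+v^-$ for each $v$.

All degrees are at most $D$, so by König's theorem there is a proper edge colouring with $D$ colours. Use the colours as slots. In each slot, a host then sends at most once and receives at most once.

The dummy edges of $v$ have $D-\mu_v$ different colours. No real edge of these colours meets $v^+$ or $v^-$. So $v$ is active in at most $\mu_v$ slots. ∎

*Proof of Lemma 2.* Algorithm 1 deletes only arcs that end in leaves. Hence the remaining arcs of each $T_j$ always form a subtree containing $S$.

Line 2 can always be executed. If an arc remains, then some remaining arc leaves $S$, so $\mathrm{ex}(S)<0$. The excesses sum to zero, so one of them is positive.

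Line 4 can always be executed. The remaining arcs that enter $v$ belong to different trees. Since $\mathrm{ex}(v)>0$, they outnumber the remaining arcs that leave $v$. So in one of these trees no remaining arc leaves $v$.

Consider one run of the inner loop, starting at $v_0$ and stopping at $v_1$. Its arcs, read in reverse order, form a trail from $v_1$ to $v_0$. The net effect of the run is to lower $\mathrm{ex}(v_0)$ by one and raise $\mathrm{ex}(v_1)$ by one. We have $v_1\ne v_0$, since otherwise that excess would still be positive and the loop would continue. As $\mathrm{ex}(v_1)\le0$ after the run, it was negative before.

Each run therefore moves one positive excess and one negative excess a step towards zero, and leaves the others unchanged. At the end all excesses are zero. This proves property 2.

An arc is deleted before its parent, and the output lists the arcs in reverse order of deletion. This proves property 1. ∎

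*Proof of Theorem 2.* Arc $e_i$ of a trail carries block $b$ of its tree in round $i+b-1$. If its tail is $S$, the block is available. Otherwise its parent lies in an earlier trail, which has been completed, or is some $e_{i'}$ with $i'<i$. In the latter case the parent carried that block in the earlier round $i'+b-1$. So every round is valid, and every block crosses all the arcs of its tree.

Write a trail as a sequence of hosts $v_0,\dots,v_L$, with $e_i=(v_{i-1},v_i)$. Call position $i$ *busy* in a round if $e_i$ or $e_{i+1}$ carries a block. A busy position accounts for at most one receipt and at most one send. By Lemma 1, the number of active slots of $v$ in a round is at most the number of its busy positions.

An interior position $i$ is busy in the $R+1$ rounds $i,\dots,i+R$. An end position is busy in $R$ rounds. By property 2, over all trails $v$ has $|\mathrm{out}(v)-\mathrm{in}(v)|$ end positions and $\min\{\mathrm{in}(v),\mathrm{out}(v)\}$ interior ones. Hence
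$$a_v\le R\,|\mathrm{out}(v)-\mathrm{in}(v)|+(R+1)\min\{\mathrm{in}(v),\mathrm{out}(v)\},$$
which is the stated bound. ∎

### C. Proofs of Lemma 3 and Theorem 3

We use two published results. Call a set of arcs of a directed multigraph *$m$-connected from $S$* if at least $m$ of its arcs enter every nonempty vertex set that avoids $S$.

- **Bansal, Khandekar and Nagarajan [6].** Let $b_v$ be integers. Suppose there are arc values $y_e\in[0,1]$ with $y(\delta^-(X))\ge m$ for every nonempty $X$ avoiding $S$, and $y(\delta^+(v))\le b_v$ for every $v$. Then one can find in polynomial time an arc set that is $m$-connected from $S$ and has out-degrees at most $b_v+4$. This is their theorem on intersecting supermodular requirements without costs, applied to rooted connectivity.
- **Edmonds [7].** An arc set that is $m$-connected from $S$ contains $m$ arc-disjoint spanning trees directed away from $S$. They can be found in polynomial time [11].

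*Proof of Lemma 3.* Replace each arc $e$ by $m$ parallel copies of value $x_e$, and put $b_v=\lceil m\,x(\delta^+(v))\rceil$. Apply the two results in turn. ∎

*Proof of Theorem 3.* Let $m=\lceil\sqrt\beta\rceil$ and write $\beta=mR+\rho$ with $0\le\rho<m$. Then $1\le R\le\sqrt\beta$.

First take $m$ trees from Lemma 3 and give each $R$ blocks. We have $\mathrm{in}(v)\le m$ and $\max\{\mathrm{in}(v),\mathrm{out}(v)\}\le m\ell_v+5$. By Theorem 2, this phase costs $v$ at most $R(m\ell_v+5)+m$ slots.

If $\rho>0$, take $\rho$ further trees from Lemma 3 and give each one block. This costs $v$ at most $\rho\ell_v+5+\rho$ slots. In total,
$$a_v\le\beta\ell_v+5R+5+(2m-1)\le\beta\ell_v+7\sqrt\beta+6.$$
Every step, including the edge colourings, takes polynomial time. ∎

### D. Proof of Theorem 4

*1) The overlay.* Let $M$ be a positive multiple of 10, and put $K=M^2$ and $\beta=M^7$. There are three kinds of clients.

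- *Hubs* $h_0,\dots,h_K$.
- *Lines* $L_1,\dots,L_K$, each a directed path of $2\beta$ clients.
- One *switch* for each pair $(r,c)$ with $0\le r\le K$, $1\le c\le K$ and $r\ne c$. We call $r$ its *row*. The $K^2$ switches are numbered from 1, row by row, and switch $i$ consists of two clients $p_i$ and $q_i$.

Put $p_0=S$. The table lists all arcs, together with a vector $x$.

| Arcs | $x_e$ |
|---|---|
| $S\to h_0$; the arcs inside each line; last host of $L_r\to h_r$ | $1$ |
| for $i=(r,c)$: $h_r\to p_i$; $p_i\to q_i$; $q_i\to$ first host of $L_c$ | $1/K$ |
| $p_{i-1}\to q_i$; $q_i\to p_i$ | $1-1/K$ |

We check that $x\in Q$. Under capacities $x$, a unit of flow reaches $h_0$. It can continue to $L_c$ and $h_c$ as follows. Send $1/K$ through switch $(0,c)$. For each $r\notin\{0,c\}$, send $1/K$ through switch $(0,r)$, line $L_r$, hub $h_r$ and switch $(r,c)$. This settles every $X$ that contains a hub or a host of a line.

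For any other $X$, let $i=(r,c)$ be the first switch that meets $X$. Then $h_r,p_{i-1}\notin X$. Whether $X$ contains $p_i$, $q_i$ or both, it is entered by an arc of value $1/K$ and an arc of value $1-1/K$.

All clients have load 1, and $\ell_S(x)=2-1/K$. Set $\Delta_S=1$. Set $\Delta_v=3$ on hubs and switches, and $\Delta_v=K/\beta$ on lines. Then
$$\sum_v\Delta_v=8K^2+3K+4\le9M^4.$$
So it suffices to prove that every scheme has $E-\beta\Lambda\ge M^5/100$.

Fix a scheme. After deleting redundant transfers, each client receives each block exactly once. For a client $v$, the number $w_v=a_v-\beta$ then counts its *send-only* slots, those in which it sends and does not receive. Let $\Gamma$ be the sum of $w_v$ over all hubs and switches.

*2) Traffic is spread over the switches.* For switch $i=(r,c)$, let $e_i$, $f_i$ and $g_i$ count the transfers on $h_r\to p_i$, on $q_i\to L_c$ and on $p_{i-1}\to q_i$, respectively. Put
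$$\sigma=g_1-\beta(1-1/K),\qquad \Xi=\sigma+3\Gamma.$$
Since $a_S=\beta+g_1$ and $\Lambda\le\sum_v\Delta_v\ell_v(x)$,
$$E-\beta\Lambda\ge\Xi+\frac K\beta\sum_{v\text{ on a line}}w_v.\tag{2}$$

Host $p_i$ sends $\beta-g_i$ blocks to $q_i$. So $g_{i+1}\le g_i+w_{p_i}$ for $i<K^2$, and hence $g_i\le g_1+\Gamma$ for all $i$. Every block must enter switch $i$, so
$$e_i\ge\beta-g_i\ge\beta/K-\sigma-\Gamma.$$
Over the $K$ switches of row 0, the $e_i$ sum to at most $\beta+\Gamma$. Thus $\sigma+\Gamma\ge-\Gamma/K\ge-\Gamma$. It follows that
$$\Xi\ge\Gamma\ge0\qquad\text{and}\qquad e_i\ge\beta/K-\Xi\ \text{ for all }i.$$

Host $q_i$ sends $\beta-e_i$ blocks to $p_i$, so $f_i\le e_i+w_{q_i}$. Also $\sum_ie_i\le(K+1)\beta+\sum_rw_{h_r}$. Therefore, for every set $I$ of switches,
$$\sum_{i\in I}f_i\le(K+1)\beta+\Gamma-(K^2-|I|)\Big(\frac\beta K-\Xi\Big)\le\beta+\Gamma+\frac{|I|\beta}K+K^2\,\Xi.\tag{3}$$

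*3) Refilling a line is expensive.* Instant $t$ is the end of slot $t$. A host of a line *holds* a block if it has received it and has not yet sent it on. Each such host sends each block exactly once, because its successor has no other supplier.

The instants at which block $b$ is held somewhere in $L_r$ form an interval $J_{r,b}$. Let $\nu_r$ be the largest number of pairwise disjoint intervals among those of $L_r$, and let $\nu=\sum_r\nu_r$.

During $J_{r,b}$, each of the $2\beta$ hosts of $L_r$ holds $b$ at some instant. At the last instant of $J_{r,b}$, at most $\beta$ of them hold anything. So at least $\beta$ of them have a send-only slot that ends within $J_{r,b}$. Summing over disjoint intervals and using (2),
$$E-\beta\Lambda\ge\Xi+K\nu.$$

Suppose for a contradiction that $E-\beta\Lambda<M^5/100$. Then
$$\Gamma\le\Xi<\frac{\beta}{100K},\qquad\nu<\frac{M^3}{100}.\tag{4}$$

At any instant, the total number of blocks sent equals the total number received. The server has sent at most $2\beta$. Hubs and switches together have sent at most $\Gamma$ more than they have received. Hence the lines together hold at most $2\beta+\Gamma\le3\beta$ blocks at any instant, counted with multiplicity.

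*4) Windows.* For intervals, the largest number of disjoint members equals the smallest number of points meeting all members. So we can choose $\nu_r$ instants, the *marks* of $L_r$, that meet every $J_{r,b}$.

Sort all $\nu$ marks by time and put $N=\lceil\nu/M\rceil$. By (4), $N\le K/100$. Let $t_0=0$, let $t_j$ be the instant of mark number $jM$ for $0<j<N$, and let $t_N$ be the last instant of the scheme. *Window* $j$ consists of the slots $t_{j-1}+1,\dots,t_j$. Let $U_j$ be the set of indices $r$ such that $L_r$ has a mark strictly between $t_{j-1}$ and $t_j$. Then $|U_j|\le M$.

Let $r\notin U_j$. Since every interval contains a mark, a block that enters $L_r$ in window $j$ is still held there at $t_j$. Likewise, a block that leaves $L_r$ in window $j$ was already held there at $t_{j-1}$. So in each window at most $3\beta$ transfers enter the lines outside $U_j$, and at most $3\beta$ transfers leave them.

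*5) Counting.* Group the rows $1,\dots,K$ into *bands* of four consecutive rows, and let row 0 be a band of its own. A band consists of the hubs and switches of its rows. It is *live* in window $j$ if one of its rows is in $U_j$.

Exactly $K\beta$ transfers go from switches into lines. Each occurs in some window $j$ and falls in at least one of the following classes.

- **The target line is not in $U_j$.** There are at most $3\beta N\le0.03K\beta$ such transfers.

- **The sender's band is not live.** In a window, the transfers leaving a band number at most those entering it plus the send-only slots of its hosts. A band is entered from the lines of its own rows and by one arc $p_{i-1}\to q_i$. Band 0 is also entered by $S\to h_0$. There are $K/4+2$ arcs of the last two kinds, and each carries at most $\beta$ blocks overall. So this class has at most
$$3\beta N+(K/4+2)\beta+\Gamma\le0.28K\beta+3\beta$$
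transfers.

- **The band is live and the target line is in $U_j$.** At most $4M\cdot M$ switches qualify in one window, and so at most $4M^2N\le0.04K^2$ qualify overall. By (3) and (4), they make at most $0.05K\beta+2\beta$ transfers into lines.

Altogether $K\beta\le0.36K\beta+5\beta$, which is false because $K\ge100$. ∎

### E. Proof of Theorem 5

*Part 1.* Take $x$ as in Appendix A. A host is active for at least its total receiving time, and for at least its total sending time. So $a_v\ge\beta\ell'_v(x)$, and $E^*(\beta)\ge\beta\Lambda'$.

Conversely, take a rational optimal $x$ and an integer $m\ge1$ such that $mx$ is integral. By Edmonds' theorem there are $m$ trees that together use each arc $e$ at most $mx_e$ times. Give each tree at most $R=\lceil\beta/m\rceil$ blocks. In round $s$, an arc whose head has depth $i$ carries block $s-i+1$ of its tree, if that block exists.

There are fewer than $R+n$ rounds. Split each transfer along $e$ into $t_e$ unit pieces and apply Lemma 1 to each round. Then $a_v\le(R+n)\,m\,\ell'_v(x)$. Divide by $\beta$ and let $\beta\to\infty$.

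*Part 2.* The vector $x_e=1/2$ lies in $Q$, so $\Lambda'\le(n+1)(t+1)/2$.

Take a scheme without redundant transfers. Each block follows a tree, that is, the ring with one link removed. So it crosses at least $(n-1)/2$ slow links and spends $t$ slots on each.

The slow links form a perfect matching of the hosts. Hence the energy is at least twice the number of pairs (slow link, slot) in which the link is in use. Such a pair can serve two transfers only if they go in opposite directions.

Order the links clockwise from $S$. A block moving clockwise crosses them in increasing order, and a block moving anticlockwise crosses them in decreasing order. A given clockwise block and a given anticlockwise block can therefore be in transit simultaneously on at most one common link, and there for at most $t$ slots. So at most $t\beta^2$ pairs serve two transfers, and
$$E^*(\beta)\ge2\Big(t\beta\,\frac{n-1}2-t\beta^2\Big)=t\beta(n-1-2\beta).$$
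Combining this with the bound on $\Lambda'$ proves the claim. ∎
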